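\documentclass[11pt]{article}
\usepackage{latexsym}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\qed}{\hspace*{\fill}\mbox{$\Box$}\medskip}
\def\Proof{\noindent{\bf Proof:\ \ }}
\def\eps{\epsilon}

\begin{document}

\title{Graph-TSP from Few Steiner Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iwata, Newman and Ravi showed that a 2-connected graph on $n$ vertices
has a TSP tour of length at most $4n/3$ if one simple cycle passes
through every odd-degree vertex of some spanning tree.  We extend
their theorem to many cycles, which may moreover miss many of these
vertices.  Given a spanning tree of a 2-connected graph, and $p$
disjoint cycles and single vertices that cover its odd-degree
vertices, we construct in polynomial time a tour of length at most
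$4n/3+O(n/\sqrt{\log(2n/p)})$.  This is $(4/3+o(1))n$ whenever
$p=o(n)$, and neither the constant $4/3$ nor the condition $p=o(n)$
can be improved.

The same method gives an efficient polynomial-time approximation
scheme for graph-TSP when a Hamiltonian path, or a spanning tree with
$o(n)$ leaves, is part of the input.  We also show that a 2-connected
graph with a $k$-leaf spanning tree has a tour of length at most
$(4n+2k-6)/3$, and we answer a question of Iwata, Newman and Ravi in
the negative.
\end{abstract}

\section{Introduction}

In graph-TSP we are given an undirected, unweighted graph $G=(V,E)$ on
$n$ vertices, and we look for a shortest closed walk through all of
them.  Equivalently, a {\em tour} is a connected spanning multigraph
with even degrees, made of copies of edges of $G$, and its length is
its number of edges.  We write $OPT$ for the minimum length, and we
assume throughout that $G$ is 2-vertex connected.  This paper asks how
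far the hypothesis of the Steiner cycle theorem of Iwata, Newman and
Ravi~\cite{INR} can be relaxed while the tour length stays close to
$4n/3$.

\subsection{Background}

The ratio $3/2$ of Christofides' algorithm~\cite{Chr} was first beaten
for graph-TSP by Oveis Gharan, Saberi and Singh~\cite{OSS}.  Further
improvements are due to M\"omke and Svensson~\cite{MS}, to
Mucha~\cite{Mucha}, and to Seb\H{o} and Vygen~\cite{SV}, who reached
$7/5$.  A recent preprint of Gupta, Sohrabi and Tun\c{c}el obtains
$89/64$~\cite{GST}, and one of Wigal and Yoo obtains $17/13$ for
subcubic graphs~\cite{WY}.  The problem has no polynomial-time
approximation scheme unless ${\rm P}={\rm NP}$~\cite{KS}.

A second line of work looks for conditions that force a tour of length
$4n/3$.  Maximum degree three is one such condition~\cite{MS}.  Iwata,
Newman and Ravi~\cite{INR} found one that does not restrict the
degrees: it is enough to have a spanning tree and a simple cycle
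through all of its odd-degree vertices.  They deduced the bound $4n/3$
for graphs with a Hamiltonian path, first proved by
Gupta~\cite{Gupta}, and for $2(k-1)$-connected graphs with a $k$-leaf
spanning tree.  Their theorem is not a consequence of an approximation
ratio, since under its hypothesis $OPT$ itself can be $(4n-2)/3$.  The
same holds for our extension.

\section{Steiner Covers}

A {\em Steiner cycle} for $S\subseteq V$ is a simple cycle that
contains $S$.  We work with the following relaxation.

\begin{definition}
A {\em Steiner cover} of $S\subseteq V$ is a family $C_1,\dots,C_p$ of
pairwise vertex-disjoint simple cycles and single vertices whose union
contains $S$.  Its {\em size} is $p$.
\end{definition}

Thus a Steiner cycle is a cover of size one, and a cycle that misses
$q$ vertices of $S$ gives a cover of size $q+1$.  As in~\cite{INR}, we
also consider cycles with repeated vertices.  For a closed walk $C$,
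let $\ell(C)$ be its length and $|C|$ its number of distinct vertices.
A single vertex is a closed walk of length zero.

\begin{definition}
An {\em approximate Steiner cover} of $S$ of size $p$ is a family
$C_1,\dots,C_p$ of pairwise vertex-disjoint closed walks whose union
contains $S$.  Its {\em surplus} is
$r=\sum_i\max\{0,\ell(C_i)-|C_i|\}$.
\end{definition}

We regard a closed walk as a multigraph with one copy of an edge for
each traversal.  Unions of edge sets are taken with multiplicities.
For a spanning tree $T$, we denote by $S_T$ the set of its odd-degree
vertices.  Logarithms have base two.

\subsection{Our Approach}

The proof in~\cite{INR} can be read as an average over three tours.
One is the Steiner cycle together with a doubled forest.  The other
two consist of $T$ and one of the two complementary parts of the cycle
that correct the parity of $T$.  The three lengths add up to at most
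$4n$.  This argument breaks down as soon as the cycle misses one
vertex of $S_T$, because that vertex may lie at distance $\Omega(n)$
from the cycle.

We apply the argument locally.  We show that one can delete a small
set $X$ of vertices so that each remaining component is adjacent to at
most two components of $G[X]$.  As far as parity is concerned, each
remaining component then behaves like a single edge or a loop.  We
form the three solutions in each component, and we choose among them
by solving a join problem.

Several ingredients come from earlier work.  The set $X$ is built with
a farthest-point rule, as in Gonzalez~\cite{Gon}, and an averaging
step in the style of Baker~\cite{Baker}.  Even subgraphs that use each
edge of a bridgeless graph with frequency $2/3$ appear in Bermond,
Jackson and Jaeger~\cite{BJJ} and underlie the method of~\cite{MS}.
Traub, Vygen and Zenklusen~\cite{TVZ} handle a bounded number of
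distant parity constraints by dynamic programming over cuts.  In
subcubic graphs, Wigal and Yoo~\cite{WY} solve regions with few ports
exactly and combine the solutions by matching, which is close in
spirit to our Section~\ref{sec:hampath}.

\subsection{Overview of our Results}

In Section~\ref{sec:main}, we prove that a given tree $T$ and a given
Steiner cover of $S_T$ of size $o(n)$ yield a tour of length at most
$(4/3+o(1))n$.  For a cover of size one there is no error term, and we
recover the theorem of~\cite{INR}.

In Section~\ref{sec:hampath}, we show that a given Hamiltonian path
yields a $(1+\eps)$-approximation, where~\cite{Gupta,INR} give $4/3$.
Section~\ref{sec:leaves} extends this to a given spanning tree with
$o(n)$ leaves.  It also bounds the tour length by $(4n+2k-6)/3$ for an
arbitrary $k$-leaf spanning tree.  Section~\ref{sec:general} extends
the tradeoff theorem of~\cite{INR} to approximate Steiner covers.  In
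Section~\ref{sec:discussion}, we give lower bounds and a
counterexample to the question that closes~\cite{INR}.

\section{TSP Tours from Steiner Covers}\label{sec:main}

\begin{theorem}\label{main}
Let $G$ be 2-connected.  Given a spanning tree $T$ and a Steiner cover
of $S_T$ of size $p$, we can construct in polynomial time a tour of
length at most
$$\frac{4n}{3}+O\!\left(\frac{n}{\sqrt{\log(2n/p)}}\right).$$
If $p=1$, the length is at most $(4n-2)/3$.
\end{theorem}

We carry out the proof for approximate Steiner covers, since this
needs no extra work and will be used in Section~\ref{sec:general}.

\subsection{Splitting the Graph}

Let $\emptyset\ne X\subseteq V$.  We call the vertex sets of the
components of $G[X]$ {\em hubs}, and those of $G-X$ {\em pieces}.

\begin{definition}
The set $X$ is a {\em splitter} if every piece is adjacent to at most
two hubs.  A piece is then {\em single} or {\em double} according to
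whether it is adjacent to one hub or two.
\end{definition}

\begin{lemma}\label{split}
Let $Q\subseteq V$, let $t\geq 1$ be an integer, and let
$L=4t^22^{t^2}$.  In time polynomial in $n$, we can find a splitter
$X\supseteq Q$ with $|X|\leq 1+93n/t+L|Q|$ whose double pieces have at
most $L$ vertices each.
\end{lemma}

\Proof {\em Step 1: a system of shortest paths.}  Let $P_0$ be a
single vertex, and write $R_i=P_0\cup\dots\cup P_i$.  While
$R_{i-1}\neq V$, take a vertex farthest from $R_{i-1}$, say at
distance $d_i$, and a shortest path from $R_{i-1}$ to it.  Let $a_i$
be the end of this path in $R_{i-1}$, and let $P_i$ be the rest of the
path, ordered away from $a_i$.  Then $d_1\geq d_2\geq\cdots$ and
$\sum_i d_i=n-1$.  Moreover,
\begin{equation}\label{geo}
\text{the $j$-th vertex of $P_i$ has distance exactly $j$ from $R_{i-1}$.}
\end{equation}
In particular, distances along $P_i$ agree with distances in $G$.

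Let $N(\rho)$ be the number of indices $i$ with $d_i>\rho$.  We have
$$\sum_{j\geq0}2^jN(2^j)=\sum_i\ \sum_{j:\,2^j<d_i}2^j<2n.$$
So some $\rho\in\{1,2,4,\dots,2^{t^2-1}\}$ satisfies
$\rho N(\rho)\leq 2n/t^2$.  Fix the smallest such $\rho$, and put
$N=N(\rho)$, $R=R_N$ and $b=2\rho+1$.  Then
$$bN\leq 6n/t^2 \qquad\text{and}\qquad 2t^2b\leq L.$$
From now on we use only the paths $P_0,\dots,P_N$.

Every vertex is within distance $\rho$ of $R$.  Fix a
breadth-first-search forest whose set of roots is $R$, and let
$\pi(v)$ be the root of $v$.  For $A\subseteq R$, let
$\hat A=\pi^{-1}(A)$, and call $|\hat A|$ the {\em weight} of $A$.  If
$A$ is a subpath, then $\hat A$ induces a connected subgraph.  We say
that $\pi(x)$ and $\pi(y)$ are {\em close} whenever $xy\in E$.  Close
vertices have distance at most $b$.  A vertex of $R$ is {\em exposed}
if it is close to a vertex on another of the paths.

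We claim that the exposed vertices are covered by at most $2N$
subpaths with at most $4b+1$ vertices each.  Suppose that $u\in P_h$
and $v\in P_i$ are close and $h<i$.  By~(\ref{geo}), $v$ is among the
first $b$ vertices of $P_i$.  Hence both $u$ and $v$ lie in the ball
$D_i$ of radius $2b$ around $a_i$.  Any two vertices of $D_i$ have
distance at most $4b$.  So on the earliest path that meets $D_i$, the
vertices of $D_i$ lie in a subpath with at most $4b+1$ vertices.  On
every later path they lie among the first $4b$ vertices,
by~(\ref{geo}).  One subpath for each ball and one initial subpath of
each of $P_1,\dots,P_N$ prove the claim.

\medskip
{\em Step 2: walls and gaps.}  Divide each of $P_1,\dots,P_N$ into
groups of $tb$ consecutive vertices, leaving fewer than $tb$ vertices
over at its end.  Divide each group into $t$ segments of $b$
consecutive vertices.  In each group choose a segment of least weight,
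and call it a {\em wall}.  The walls have total weight at most $n/t$.

A {\em gap} is the part of a path strictly between two consecutive
walls, if this part is nonempty.  There are at most $n/(tb)$ gaps, and
each has fewer than $2tb$ vertices.  A gap is {\em good} if it has no
exposed vertex and its weight is at most $2t^2b$.  Let $X_0$ consist
of the vertices of $R$ outside the good gaps, together with $\hat W$
for every wall $W$.

Apart from $P_0$, the vertices of $R$ in neither a wall nor a good gap
are of three kinds.
\begin{itemize}
\item[(i)] Vertices in no gap.  Each path has fewer than $3tb$ of
  them.
\item[(ii)] Vertices in a gap with an exposed vertex.  A subpath with
  at most $4b+1$ vertices meets at most five segments, and hence at
  most three gaps.  So there are at most $6N$ such gaps, with at most
  $12tbN$ vertices in all.
\item[(iii)] Vertices in a gap of weight more than $2t^2b$.  The
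  number of vertices of such a gap is less than $1/t$ times its
  weight, so there are at most $n/t$ of these vertices.
\end{itemize}
Therefore $|X_0|\leq 1+2n/t+15tbN\leq 1+92n/t$.

The paths and the edges joining each $P_i$ to $a_i$ form a tree on
$R$.  Each $a_i$ is exposed, so the vertices of a good gap have degree
two in this tree.  Deleting a good gap thus creates one additional
component.  Adding the sets $\hat W$ creates none, so $X_0$ has at
most $1+n/(tb)$ hubs.

\medskip
{\em Step 3: merging hubs.}  Let $Z$ be the union of the sets $\hat I$
over all good gaps $I$.  Note that $\pi(x)\in X_0$ for all
$x\notin Z$.  Starting from $X_0$, repeat the following step as long
as possible.  Find an edge $xy$ with $x,y\notin Z$ such that $\pi(x)$
and $\pi(y)$ lie in different hubs, and add the forest paths from $x$
to $\pi(x)$ and from $y$ to $\pi(y)$.  Each step adds fewer than $b$
vertices and reduces the number of hubs.  The final set $X_1$ is
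disjoint from $Z$ and satisfies $|X_1|\leq 1+93n/t$.

We check that $X_1$ is a splitter.  Let $I$ be a good gap between
walls $W$ and $W'$, and let $xy$ be an edge with $x\in\hat I$.  Since
$\pi(x)$ is not exposed, $\pi(y)$ lies on the same path, at most $b$
steps away.  So $y\in\hat W\cup\hat I\cup\hat W'$.  Hence $\hat I$ is
a piece, and its neighbors lie in two connected subsets of $X_1$.  It
has at most $2t^2b\leq L$ vertices.

Any other piece $K$ is disjoint from $Z$, and so are its neighbors.
Since no further step is possible, the roots of all vertices in or
adjacent to $K$ lie in one hub.  Each $x\in X_1$ is in the same hub as
$\pi(x)$, because $X_1$ contains the forest path between them.  So $K$
is single.

\medskip
{\em Step 4: adding $Q$.}  Every vertex is within distance
$\rho+tb\leq L$ of $X_1$.  Obtain $X$ by adding a shortest path from
each vertex of $Q$ to $X_1$.  Then $|X|\leq|X_1|+L|Q|$.  A piece $K'$
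of $X$ lies in a piece $K$ of $X_1$.  Any hub of $X$ adjacent to $K'$
is connected, meets $X_1$, and contains a vertex in or adjacent to
$K$.  It therefore contains a hub of $X_1$ adjacent to $K$.  So $K'$
is adjacent to no more hubs than $K$ was, and the lemma follows. \qed

\subsection{Local Tours}

Fix a splitter $X$.  For a piece $K$, let $E_K$ be the set of edges
with at least one end in $K$.  These sets are pairwise disjoint.

\begin{definition}
A {\em local tour} of $K$ is a multiset of edges from $E_K$ in which
every vertex of $K$ has even degree and is connected to $X$.
\end{definition}

A local tour has at least $|K|$ edges, and an even number of them join
$K$ to $X$.  If $K$ is double, the numbers of edges going to its two
hubs thus have the same parity, and we call the local tour {\em odd}
or {\em even} accordingly.  The {\em skeleton} is the multigraph whose
vertices are the hubs and whose edges are the double pieces.  A set of
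edges of a multigraph is an {\em even subgraph} if it has even degree
at every vertex.

\begin{lemma}\label{assemble}
Suppose we have a local tour $M_K$ of every piece $K$, and that the
double pieces with odd $M_K$ form an even subgraph of the skeleton.
Then we can construct a tour of length at most
$\sum_K|M_K|+2(|X|-1)$.
\end{lemma}

\Proof In the union of the $M_K$, an even number of edges leaves each
hub.  So each hub contains an even number of odd-degree vertices.
Take a spanning tree of the hub and the subset of its edges that has
odd degree exactly at these vertices.  Add these edges once and the
other edges of the tree twice.  Now all degrees are even, and every
component contains a hub.  If there are $h$ hubs, at most $h-1$
doubled edges make the multigraph connected.  We have added at most
$2(|X|-h)+2(h-1)$ edges. \qed

To choose the parities, we use a theorem of Edmonds and
Johnson~\cite{EJ} (see~\cite[Chapter 29]{Sch}).  The convex hull of
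the even subgraphs of a multigraph $H$ is the set of
$x\in[0,1]^{E(H)}$ with
\begin{equation}\label{ej}
\sum_{e\in F}(1-x_e)+\sum_{e\in D\setminus F}x_e\geq1
\quad\text{for every cut $D$ and every $F\subseteq D$ with $|F|$ odd.}
\end{equation}
Moreover, an even subgraph of minimum weight can be found in
polynomial time, for weights of arbitrary sign.  The following
consequence is well known.

\begin{lemma}\label{twothirds}
If $H$ has no bridge, then for any real edge weights $w$, some even
subgraph has weight at most $\frac23w(E(H))$.
\end{lemma}

\Proof It suffices to check~(\ref{ej}) for the vector with all entries
$2/3$.  If $|F|\geq3$, the first sum is at least one.  If $|F|=1$,
then $D\neq F$, and the left side is at least $1/3+2/3$. \qed

\subsection{Linking the Cycles}

Let $C_1,\dots,C_p$ be an approximate Steiner cover of $S_T$ with
surplus $r$.  We refer to its members as the {\em walks}.  The next
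lemma is the only place in the proof where 2-connectivity is needed.
We count a single vertex as 2-edge connected.

\begin{lemma}\label{link}
We can find a sequence of at most $2(p-1)$ paths, called {\em links},
with the following properties.  The ends of each link lie on walks or
earlier links, and its interior vertices do not.  The union $B$ of the
walks and links is a 2-edge connected multigraph.  If $p\geq2$, every
walk contains an end of a link.
\end{lemma}

\Proof Start with $B=C_1$.  We maintain that $B$ is 2-edge connected
and that each walk is either part of $B$ or disjoint from it.  Suppose
some walk is outside $B$.  Contract $V(B)$ and each outside walk to a
{\em special} vertex.  Since $G$ is 2-connected, only special vertices
can be cut vertices of the contracted graph.

Let $u$ be the vertex representing $B$, and let $v$ be a nearest other
special vertex.  A shortest path from $u$ to $v$ has no cut vertex in
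its interior, so $u$ and $v$ lie in a common block.  Take a cycle
through $u$ and $v$ in this block, or two copies of the edge $uv$ if
the block has just two vertices.  Suppose this cycle contains
$j\geq1$ special vertices besides $u$.  The special vertices cut it
into $j+1\leq2j$ paths.  Add the corresponding paths of $G$ to $B$ as
links, together with the $j$ walks.  The new $B$ consists of 2-edge
connected multigraphs joined in a ring, so it is 2-edge connected.
\qed

Each link contributes one more edge than it has interior vertices, so
\begin{equation}\label{excess}
|E(B)|-|V(B)|\leq r+2(p-1).
\end{equation}

\begin{lemma}\label{glue}
Let $X$ be a splitter that meets every walk and contains the ends of
all links.  Then we can construct in polynomial time a tour of length
at most
$$\frac{4n-2}{3}+\frac23\bigl(|E(B)|-|V(B)|\bigr)+2(|X|-1).$$
\end{lemma}

\Proof Cut every walk and every link at each of its visits to $X$, and
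ignore the resulting single edges inside hubs.  We call the remaining
parts {\em strands}.  A strand has its ends in $X$ and its nonempty
interior in one piece.  It is {\em crossing} if its ends lie in
different hubs.  Every vertex of $S_T\setminus X$ lies on a strand
that comes from a walk.  The interior vertices of a strand that comes
from a link are distinct and lie on no other strand.

For a piece $K$, let $T_K=T\cap E_K$.  Let $e_K$ be the total length
of its strands, $v_K$ the number of vertices of $K$ on them, and $m_K$
the number of them that are crossing.  Put
$$\mu_K=\tfrac23\bigl(|T_K|+|K|+e_K-v_K\bigr).$$
We have $\sum|T_K|\leq n-1$ and $\sum|K|=n-|X|$.  Also
$\sum e_K\leq|E(B)|$ and $\sum v_K\geq|V(B)|-|X|$.  Hence
$$\sum_K\mu_K\leq\frac{4n-2}{3}+\frac23\bigl(|E(B)|-|V(B)|\bigr).$$
It remains to find local tours of total size at most $\sum_K\mu_K$
that satisfy the hypothesis of Lemma~\ref{assemble}.

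\medskip
{\em Three local tours.}  In each piece $K$ we imitate the two cases
of~\cite{INR}.
\begin{itemize}
\item[(i)] Take a forest with $|K|-v_K$ edges that connects the
  vertices of $K$ outside the strands to the strands or to $X$.  Let
  $M^0_K$ consist of the strands and two copies of this forest.
\item[(ii)] For each vertex of $S_T\cap K$, choose one visit of a
  strand to it.  Color the edges along each strand red and blue,
  changing color exactly at the chosen visits.  Within $K$, each color
  has odd degree exactly on $S_T\cap K$.  Let $M^1_K$ be $T_K$ plus
  the red edges, and let $M^2_K$ be $T_K$ plus the blue edges.
\end{itemize}
Since $T_K$ connects each vertex of $K$ to $X$, all three are local
tours.  Their sizes add up to
$$\bigl(e_K+2(|K|-v_K)\bigr)+\bigl(2|T_K|+e_K\bigr)=3\mu_K.$$

Suppose $K$ is double.  The parity of $M^0_K$ is that of $m_K$, and so
is the sum of the parities of $M^1_K$ and $M^2_K$.  Hence either none
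or exactly two of the three local tours are odd, and two are odd if
$m_K$ is odd.  Exchanging the colors on one crossing strand changes
the parities of both $M^1_K$ and $M^2_K$.  So {\em if $m_K$ is even
and positive, we can choose whether none or two are odd}.

Fix the colorings so that two are odd whenever $m_K>0$.  Call a double
piece {\em active} if two of its three local tours are odd, and let
$H$ be the spanning subgraph of the skeleton formed by the active
pieces.  An inactive double piece has no crossing strand, and its
three local tours are even.

\medskip
{\em The bridges of $H$.}  Let $K$ be a bridge of $H$.  We claim that
$K$ has an even local tour of size at most $\mu_K$.  Partition $X$
into two unions of hubs, $Y$ and $Y'$, so that $K$ is the only active
piece with a hub on each side.  The strands joining $Y$ to $Y'$ are
then exactly the crossing strands of $K$.

First, both $Y$ and $Y'$ meet $B$.  Suppose that $Y$, say, does not.
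Then $m_K=0$, so $M^0_K$ is even and $M^1_K$ is odd.  Let $M$ consist
of $T$ and all red edges.  It is the union of the edges of $T$ inside
$X$ and the local tours $M^1_{K'}$ of all pieces $K'$.  No vertex of
$Y$ is in $S_T$ or on a strand, so every vertex of $Y$ has even degree
in $M$.  However, $M^1_K$ contributes an odd number to the sum of
these degrees.  Each edge inside $X$ contributes an even number.  So
does each other piece, since it has all its hubs on one side or is
inactive.  This is a contradiction.

Second, $m_K\geq2$.  A walk that meets both $Y$ and $Y'$ contains at
least two strands joining them.  If there is no such walk, extend the
partition to $V(B)$ as follows.  Put each walk on the side that it
meets, and put the interior of each strand from a link on the side of
one of its ends.  Both sides contain vertices of $B$, and exactly
$m_K$ edges of $B$ join them.  Since $B$ is 2-edge connected,
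$m_K\geq2$.

Each walk is closed, so it contains an even number of strands joining
$Y$ to $Y'$.  Thus, if $m_K$ is odd, some crossing strand of $K$ comes
from a link.  In that case discard this strand.  The remaining strands
still cover $S_T\cap K$, and $e_K-v_K$ drops by one.  In either case
$K$ is left with an even and positive number of crossing strands.
Repeating (i) and (ii), we obtain three even local tours of total size
at most $3\mu_K$.  The smallest one proves the claim.

\medskip
{\em Choosing the local tours.}  For a bridge of $H$, use the local
tour just found.  For a single piece or an inactive double piece, use
the smallest of its three local tours.  Each of these has size at most
$\mu_K$, and none is odd.

The remaining pieces are the edges of the bridgeless multigraph $H'$
obtained from $H$ by deleting its bridges.  For such a piece, let
$\alpha_K$ be the size of the smaller of its two odd local tours, and
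let $\beta_K$ be the size of its even one.  Then
$2\alpha_K+\beta_K\leq3\mu_K$.  Find an even subgraph $F$ of $H'$ of
minimum weight for the weights $\alpha_K-\beta_K$.  Use the odd local
tour for $K\in F$ and the even one otherwise.  By
Lemma~\ref{twothirds}, their total size is
$$\sum_{K\in E(H')}\beta_K+\sum_{K\in F}(\alpha_K-\beta_K)
\leq\sum_{K\in E(H')}\frac{2\alpha_K+\beta_K}{3}
\leq\sum_{K\in E(H')}\mu_K.$$
The pieces with an odd local tour are exactly those in $F$, so
Lemma~\ref{assemble} applies. \qed

\subsection{Proof of Theorem~\ref{main}}

If $p=1$, there are no links, and any one vertex of $C_1$ forms a
splitter.  Lemma~\ref{glue} and~(\ref{excess}) give a tour of length
at most $(4n-2+2r)/3$.

If $p\geq2$, apply Lemma~\ref{split} to the set $Q$ of ends of links.
This set meets every walk and has at most $4(p-1)$ vertices.  By
Lemma~\ref{glue} and~(\ref{excess}), we obtain a tour of length at
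most
$$\frac{4n+2r}{3}+\frac{186n}{t}+(8L+2)p.$$
Let $\lambda=\log(2n/p)$, and note that $\lambda\geq1$.  Take
$t=\max\{1,\lfloor\sqrt{\lambda/2}\rfloor\}$.  Then
$n/t=O(n/\sqrt\lambda)$ and
$Lp=O(\lambda2^{-\lambda/2}n)=O(n/\sqrt\lambda)$.  So the length is at
most
\begin{equation}\label{general}
\frac{4n+2r}{3}+O\!\left(\frac{n}{\sqrt{\log(2n/p)}}\right).
\end{equation}
A Steiner cover has $r=0$, and the theorem follows. \qed

In particular, the cycle in the theorem of~\cite{INR} may miss a small
linear number of the required vertices.

\begin{corollary}
For every $\eps\in(0,1)$ there is a $\delta=2^{-O(1/\eps^2)}$ with the
following property.  Given a spanning tree $T$ of a 2-connected graph
and a simple cycle that misses at most $\delta n$ vertices of $S_T$,
we can construct in polynomial time a tour of length at most
$(4/3+\eps)n$.
\end{corollary}

\Proof The cycle and the missed vertices form a Steiner cover with
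$p=1$ or $p\leq2\delta n$. \qed

Allowing many cycles also has an algorithmic benefit.  Finding one
cycle through a given set is NP-hard, but finding disjoint cycles
through it is a matching problem.

\begin{corollary}
Let $G$ be 2-connected with girth at least $g\geq3$, and let $T$ be a
spanning tree such that some family of vertex-disjoint simple cycles
covers $S_T$.  Given only $G$ and $T$, we can construct in polynomial
time a tour of length at most $4n/3+O(n/\sqrt{\log g})$.
\end{corollary}

\Proof Add a loop at each vertex outside $S_T$ and compute a 2-factor.
Without its loops, it is a Steiner cover of $S_T$ of size at most
$n/g$. \qed

\section{Graphs with a Given Hamiltonian Path}\label{sec:hampath}

So far we have not used that the double pieces in Lemma~\ref{split}
are small.  This lets us solve them exactly.  If $S_T$ is small too,
then $T$ itself is nearly optimal on the single pieces.

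\begin{lemma}\label{scheme}
Given $\eps\in(0,1)$ and a spanning tree $T$, we can construct a tour
of length at most $OPT+\eps n+2^{O(1/\eps^2)}|S_T|$ in time
$f(\eps)\,n^{O(1)}$, where $f$ depends only on $\eps$.
\end{lemma}

\Proof Apply Lemma~\ref{split} with $Q=S_T$ and
$t=\lceil279/\eps\rceil$.  Since $S_T\subseteq X$, the set
$T_K=T\cap E_K$ is a local tour of every piece $K$.  We use it for the
single pieces.

A double piece $K$ has local tours of both parities: a doubled forest
is even, and adding a path through $K$ between the two hubs makes it
odd.  No edge is needed more than twice, and the edges from one vertex
of $K$ to one hub are interchangeable.  So we can find a smallest
local tour of each parity by trying $2^{O(L^2)}$ multisets.  Give $K$
the weight equal to the odd size minus the even size, and compute an
even subgraph of the skeleton of minimum weight.  This yields local
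tours $M_K$ of the double pieces whose total size is as small as
possible subject to the hypothesis of Lemma~\ref{assemble}.

Now let $M^*$ be an optimal tour, and let $M^*_K$ be its restriction
to $E_K$.  Each $M^*_K$ is a local tour.  An even number of edges of
$M^*$ leaves each hub, so the double pieces with odd $M^*_K$ form an
even subgraph of the skeleton.  Hence
$$\sum_{K\text{ double}}|M_K|\leq\sum_{K\text{ double}}|M^*_K|.$$
For a single piece, $|T_K|\leq|M^*_K|+(|T_K|-|K|)$.  The numbers
$|T_K|-|K|$ are nonnegative for all pieces, and their sum is at most
$(n-1)-(n-|X|)=|X|-1$.  So our local tours have total size at most
$OPT+|X|-1$.  Lemma~\ref{assemble} gives a tour of length at most
$OPT+3(|X|-1)\leq OPT+279n/t+3L|S_T|$. \qed

\begin{theorem}\label{hampath}
Given $\eps\in(0,1)$ and a Hamiltonian path of $G$, we can construct a
tour of length at most $(1+\eps)OPT$ in time $f(\eps)\,n^{O(1)}$, for
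some function $f$.
\end{theorem}

\Proof Apply Lemma~\ref{scheme} to the path with $\eps/2$ in place of
$\eps$.  We have $|S_T|=2$ and $OPT\geq n$, so the resulting tour is
short enough unless $n\leq2^{O(1/\eps^2)}$.  In that case we solve the
instance by exhaustive search. \qed

An exact polynomial-time algorithm is unlikely, because deciding
whether $OPT=n$ remains NP-complete when a Hamiltonian path is
given~\cite{PS}.

\section{Graphs with a $k$-Leaf Spanning Tree}\label{sec:leaves}

Theorem~\ref{hampath} extends to trees with a small linear number of
leaves.

\begin{theorem}
For every $\eps\in(0,1)$ there is a $\delta=2^{-O(1/\eps^2)}$ such
that, given a spanning tree with at most $\delta n$ leaves, we can
construct a tour of length at most $(1+\eps)OPT$ in time
$f(\eps)\,n^{O(1)}$, for some function $f$.
\end{theorem}

\Proof A tree with $k$ leaves has at most $k-2$ vertices of degree
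three or more, so $|S_T|\leq2\delta n$.  Apply Lemma~\ref{scheme} with
$\eps/2$ in place of $\eps$. \qed

\subsection{A Sharp Bound in Terms of the Leaves}

Iwata, Newman and Ravi ask whether few leaves force a short tour.
They prove the bound $4n/3$ when $G$ is $2(k-1)$-connected, and the
bound $4n/3+2k/3$ when the tree is a depth-first-search tree.  We show
that the second bound holds for every spanning tree, as a short
consequence of a lemma of Seb\H{o} and Vygen.

An {\em ear decomposition} builds a graph from one vertex by
repeatedly adding an {\em ear}.  This is a path that meets the current
graph exactly in its two ends, or a cycle that meets it exactly in one
vertex, its end.  An ear is {\em nontrivial} if it has an interior
vertex.  A nontrivial ear is {\em pendant} if no nontrivial ear has an
end in its interior.

\begin{lemma}{\bf \cite{SV}}\label{ears}
Given a 2-connected graph on $n$ vertices and an ear decomposition of
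it in which all ears are nontrivial and $h$ are pendant, a tour of
length at most $\frac43(n-1)+\frac23h$ can be found in polynomial
time.
\end{lemma}

\begin{theorem}\label{leaves}
Given a spanning tree $T$ with $k$ leaves in a 2-connected graph, we
can construct in polynomial time a tour of length at most
$(4n+2k-6)/3$.
\end{theorem}

\Proof Root $T$ at a leaf $z$, and let $z'$ be its child.  We grow a
set $W$ that is closed under taking ancestors, starting from
$W=\{z,z'\}$.  While $W\neq V$, choose $u\in W$ with a child outside
$W$.  Let $D$ consist of all such children of $u$ and their
descendants.  Since $G-u$ is connected, there is an edge $xy$ with
$x\in D$ and $y\notin D\cup\{u\}$.  Let $u'$ be the first vertex of
$W$ on the tree path from $y$ to the root.  Then $u'\neq u$.  The tree
path from $u$ to $x$, the edge $xy$ and the tree path from $y$ to $u'$
form a path with $x$ in its interior.  Take it as the next ear, and
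add its vertices to $W$.

The first of these paths joins $z'$ to $z$, and we close it into a
cycle with the edge $zz'$.  We obtain a 2-connected spanning subgraph
with an ear decomposition that starts at $z$ and has only nontrivial
ears.

Consider an ear and its vertex $x$.  If $x$ has a child, this child is
still outside $W$ after the ear is added.  The later ear that contains
the child in its interior has $x$ as an end.  Hence every pendant ear
has a leaf other than $z$ in its interior, and Lemma~\ref{ears}
applies with $h\leq k-1$. \qed

For every $k\geq2$, the bound is attained by $K_{2,k+1}$.  This graph
has $n=k+3$, a spanning tree with $k$ leaves, and $OPT=2k+2$.

\section{Tradeoff for Approximate Steiner Covers}\label{sec:general}

For one closed walk $C$ through all of $S_T$ with
$\ell(C)\leq(1+\gamma)|C|$, the bound in~\cite{INR} is
$4n/(3-\gamma)$.  It also extends to covers.

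\begin{theorem}
Let $G$ be 2-connected and let $0\leq\gamma\leq1$.  Suppose we are
given a spanning tree $T$ and an approximate Steiner cover
$C_1,\dots,C_p$ of $S_T$ with $\ell(C_i)\leq(1+\gamma)|C_i|$ for all
$i$.  Then we can construct in polynomial time a tour of length at
most
$$\frac{4n}{3-\gamma}+O\!\left(\frac{n}{\sqrt{\log(2n/p)}}\right).$$
\end{theorem}

\Proof Let $c=\sum_i|C_i|$.  We use the same threshold as~\cite{INR}.
\begin{itemize}
\item[(i)] $c>\frac{2n}{3-\gamma}$.  Take the walks and two copies of
  a spanning tree of the graph in which each walk is contracted.  The
  length is at most
  $$(1+\gamma)c+2(n-c+p-1)\leq2n-(1-\gamma)c+2p
  \leq\frac{4n}{3-\gamma}+2p,$$
  and $p=O(n/\sqrt{\log(2n/p)})$.
\item[(ii)] $c\leq\frac{2n}{3-\gamma}$.  The surplus satisfies
  $r\leq\gamma c$, so
  $$\frac{4n+2r}{3}\leq\frac{4n}{3}+\frac{4\gamma n}{3(3-\gamma)}
  =\frac{4n}{3-\gamma},$$
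  and we apply~(\ref{general}). \qed
\end{itemize}

\section{Discussion}\label{sec:discussion}

The constant $4/3$ and the condition $p=o(n)$ are both best possible.
Let $s\geq2$ and $p\geq1$, and consider $K_{s,m}$ with $m=2s+p-2$.
Take a cycle of length $2s$.  Join the $s$ vertices of the small side
into a path, using $s-1$ vertices of the large side that are not on
the cycle.  Attach all other vertices as leaves to obtain a spanning
tree $T$.  The cycle misses exactly $p-1$ vertices of $S_T$, so there
is a Steiner cover of size $p$.  Since the large side is independent,
$$OPT\geq2m=\frac{4n-2}{3}+\frac{2(p-1)}{3}.$$
Thus Theorem~\ref{main} is exact for $p=1$, and a linear error term is
unavoidable when $p=\Omega(n)$.

Iwata, Newman and Ravi ask whether a spanning tree $T$ with a Steiner
cycle for $S_T$ must exist whenever the standard relaxation
$$\min\{x(E):\ x\geq0,\ x(D)\geq2\text{ for every nonempty cut }D\}$$
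has value $n$.  The answer is no.

\begin{theorem}
There is a 2-connected graph on 45 vertices whose relaxation has value
45, and in which no spanning tree $T$ has a Steiner cycle for $S_T$.
\end{theorem}

\Proof Take the Petersen graph and subdivide each edge once.  Replace
each of the ten original vertices by a triangle, with one outgoing
edge at each corner.  Put $x_e=1/2$ on the 30 triangle edges and
$x_e=1$ on the other 30 edges.

A cut that splits no triangle is a cut of the subdivided Petersen
graph, so it contains at least two edges of value one.  Each split
triangle contributes one to a cut.  If exactly one triangle is split,
the cut also contains an edge of value one, because the graph stays
connected when the edges of that triangle are deleted.  So $x$ is
feasible, with value 45.  The cuts around single vertices show that it
is optimal.

Suppose a simple cycle $C$ contains $S_T$ and avoids some triangle.
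Then it avoids the three adjacent subdivision vertices, so these have
degree two in $T$.  Hence exactly three edges of $T$ leave the
triangle, and one of its corners is in $S_T$, a contradiction.  So $C$
meets every triangle, and it uses exactly two of the three edges
leaving each.  This gives a Hamiltonian cycle in the Petersen graph,
which does not exist. \qed

We have not determined the true error term in Theorem~\ref{main} for
$2\leq p=o(n)$.  Our upper bound is $O(n/\sqrt{\log(2n/p)})$, while
the lower bound above is only linear in $p$.  Does a Steiner cover of
$S_T$ of size $p$ in a 2-connected graph always yield a tour of length
$4n/3+O(p)$?

\end{document}
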